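# Learning Graph Neural Networks with Approximate Gradient Descent: A Correction and a Short Proof

Claude

*Autonomous unpublished manuscript*

## Abstract

Li, Zou and Zhong (2021) state that approximate gradient descent recovers a graph neural network (GNN) with one hidden layer at a linear rate, up to a statistical error. This theorem is shown to be false as printed, so it has no proof at its printed strength. With several filters it fails for generic teachers, and with one filter its constants are wrong. A corrected theorem for one filter is then given a short proof. It covers node-level and graph-level labels and keeps the original initialization condition, learning rates and form of the bounds. It also allows more activation functions. Concentration of norms handles overlapping neighborhoods, and each update is analyzed as a weighted average.

## 1 Introduction

A GNN averages features over neighborhoods before it applies an activation function. Neighborhoods overlap, so the training samples are dependent even when the node features are independent. It is natural to ask whether a gradient method can still recover the teacher network that produced the labels.

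Li, Zou and Zhong (2021), hereafter LZZ, answer affirmatively in their Theorem 2, for any number $d_{out}$ of filters. That statement has to be corrected before its proof can be simplified. This paper does both.

### 1.1 Main Contributions

The first contribution is a disproof of the printed theorem. For $d_{out}\ge2$, no change of constants repairs it. For $d_{out}=1$, which is the case in all of the experiments of LZZ, both rates and the dependence on the confidence level must change. A condition on the graph is also needed.

The second contribution is a short proof of the corrected theorem for $d_{out}=1$. The argument of LZZ contains eight Lipschitz estimates for empirical gradients, four concentration estimates, a perturbation analysis of the normalization, and a recursion for the squared output-weight error. Here one concentration lemma serves both models and both gradients. Convergence and stability then follow because each step averages the current iterate with a perturbed target. No lemma of LZZ is used.

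**Theorem 1 (Main Theorem, Informal).** *With one filter and enough samples, approximate gradient descent is stable and converges linearly to the teacher, up to a statistical error. With several filters, the same initialization condition does not guarantee recovery.*

### 1.2 Related Work

The closest earlier proof is that of Cao and Gu (2019), who introduced the algorithm for convolutional networks with non-overlapping patches. The plan of combining uniform concentration with an invariant region is theirs, as is the use of a monotone correlation function. LZZ adapt that plan to graphs.

Zhang et al. (2020) recover GNNs with several filters, using fixed output weights, tensor initialization and fresh samples at each step. Awasthi, Das and Gollapudi (2021) analyze ordinary gradient descent on GNNs. Chen et al. (2026) handle overlapping neighborhoods in nonparametric regression by graph coloring. We know of no earlier correction or shorter proof of the theorem of LZZ.

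Several ingredients are borrowed. The identity in Lemma 1(i) goes back to Bussgang (1952). Louart, Liao and Couillet (2018) use Gaussian concentration in place of independence for neural networks, and passing from norms to inner products by polarization is standard. Brutzkus and Globerson (2017) use the fact that adding a positive multiple of the teacher reduces the angle. LZZ quantify this for the population step by the triangle inequality, and Lemma 3 applies that device directly to the empirical step. The symmetries behind Proposition 1 are folklore.

### 1.3 Notations

We write $\|\cdot\|$ for the Euclidean or spectral norm, $\|\cdot\|_F$ for the Frobenius norm, and $\mathbf 1$ for the all-ones vector. The symbols $\wedge$ and $\vee$ denote minimum and maximum. The relation $x\lesssim y$ means $x\le Cy$ for an absolute constant $C$.

## 2 The Graph Neural Network

Both models of LZZ have the form
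$$y=B\,\sigma(PHW_*)\,v_*+\epsilon\in\mathbb R^n .$$
The feature matrix $H\in\mathbb R^{N\times d}$ has independent standard Gaussian entries. The teacher consists of $W_*\in\mathbb R^{d\times d_{out}}$, with $\|W_*\|=1$, and $v_*\in\mathbb R^{d_{out}}$. The noise is independent of $H$ and has independent centered entries of $\psi_2$ norm at most $\nu$. The fixed matrices $P\in\mathbb R^{N\times N}$ and $B\in\mathbb R^{n\times N}$ have nonnegative entries and unit row sums, and $N\ge n$.

### 2.1 Node-level GNN (NGNN) with One Graph

Here $N=n$, $B=I$ and $P=D^{-1}A$, where $A$ and $D$ are the adjacency and degree matrices of an undirected graph with self-loops. The minimum, average and maximum degrees are $d_{\min}$, $\bar d$ and $d_{\max}$.

### 2.2 Graph-level GNN (GGNN) with Multiple Graphs

There are $n$ graphs with $n_j\le n_{\max}$ nodes each, and $N=\sum_j n_j$. The matrix $P$ is block diagonal with blocks $D_j^{-1}A_j$. Row $j$ of $B$ holds the fixed pooling weights of graph $j$.

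### 2.3 Assumptions

**Assumption 1.** The function $\sigma$ is $L$-Lipschitz, where $L\ge1$. Moreover, $\sigma(x)\ge\sigma(-x)$ for all $x\ge0$, with strict inequality for some $x$.

LZZ assume that $\sigma$ is nonconstant, increasing and 1-Lipschitz, with $|\sigma(x)|\le L_\sigma|x|$. Their conditions imply Assumption 1. Unlike their conditions, Assumption 1 also admits Sigmoid, Softplus and Swish.

## 3 Algorithm and Main Results

### 3.1 Algorithm Design

Put $Z=BPH$. The algorithm of LZZ starts from $(W_0,v_0)$ with $\|W_0\|=1$ and iterates
$$
\begin{aligned}
r_t&=y-B\sigma(PHW_t)v_t,\\
U_{t+1}&=W_t+\tfrac{\alpha}{n}\,\Xi^{-1}Z^\top r_tv_t^\top,\qquad W_{t+1}=U_{t+1}/\|U_{t+1}\|,\\
v_{t+1}&=v_t+\tfrac{\alpha}{n}\,\big(B\sigma(PHW_t)\big)^\top r_t .
\end{aligned}
$$
For GGNN they take $\Xi=\frac1n\mathbb E[Z^\top B\sigma(PH)]$. For NGNN they omit the factor $1/n$. We cover both conventions by setting $\alpha'=\alpha$ when the factor is present and $\alpha'=\alpha/n$ when it is absent.

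Call an initialization *admissible* if $\operatorname{Tr}(W_*^\top W_0)>0$ and $v_*^\top v_0>0$. LZZ write weak inequalities, but their sample condition excludes equality.

### 3.2 Convergence Analysis

**The printed claim.** Let $K=d+4d\bar d$ for NGNN and $K=2dn_{\max}^2$ for GGNN. LZZ take
$$\alpha\le\frac1{2(\|v_0-v_*\|^2+\|v_*\|^2)}\wedge\frac{d_{out}}{6K^2L_\sigma^2}\tag{1}$$
and use the constants
$$\rho_\circ=v_0^\top v_*\wedge\frac{L_\sigma^2d_{out}\|v_*\|^2}{KL_\sigma^2+1},\qquad \beta_\circ^2=\frac1{1+\alpha\rho_\circ},\qquad \theta_\circ^2=1-\frac{\alpha L_\sigma^2d_{out}}2+3\alpha^2K^2L_\sigma^4 .$$
For an explicit constant $\gamma_2$, they assert that with probability at least $1-\delta$,
$$\|W_t-W_*\|\le\beta_\circ^t\|W_0-W_*\|+R_n,\tag{2}$$
$$\|v_t-v_*\|\le\theta_\circ^t\|v_0-v_*\|+\gamma_2\sqrt t\,\|v_*\|\,\|W_0-W_*\|(\theta_\circ\vee\beta_\circ)^{t-1}+R_n'.\tag{3}$$
Suppose that the data live on disjoint copies of one fixed graph, that the initialization is admissible, that (1) is strict, and that only $n$ grows. Then their errors $R_n,R'_n$ are $O(\sqrt{\log n/n})$ and do not depend on $\delta$. Their sample conditions hold for all large $n$ whenever $\log(2/\delta)\le\frac23\sqrt{n\log n}$.

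**The corrected quantities.** For the rest of Sections 3 and 4, let $d_{out}=1$ and write $w$ for $W$. Define
$$F(g)=B\sigma(Pg),\qquad F_0(g)=BPg,\qquad Q=L\operatorname{diag}(B^\top\mathbf 1)^{1/2}P,$$
$$\kappa=\|Q\|,\qquad s=|\sigma(0)|+\|Q\|_F/\sqrt n .$$
For independent standard Gaussian vectors $g,g'\in\mathbb R^N$, put
$$\xi=\tfrac1n\mathbb E\langle F_0(g),F(g)\rangle,\qquad \phi(c)=\tfrac1n\mathbb E\big\langle F(g),F(cg+\sqrt{1-c^2}\,g')\big\rangle,\qquad\mu=\phi(1).$$
Finally, let $c_t=w_t^\top w_*$, fix $\delta\in(0,1)$, and put
$$V=|v_0|\vee\sqrt2|v_*|,\qquad \rho=v_0v_*\wedge\frac{2\phi(c_0/2)}{3\mu}v_*^2,\qquad \ell=d\log(3N)+\log\frac1\delta .$$

### 3.3 Useful Lemmas

The three lemmas below give the expected updates, the deviations from them, and the effect of one normalized step. All proofs are in the Appendix.

**Lemma 1.** *For every unit vector $w$:*

*(i) $\mathbb E[Z^\top F(Hw)]=n\xi w$, and $0<\xi\le s^2$.*

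*(ii) On $[0,1]$, the function $\phi$ is nondecreasing and $\phi(c)\ge c\,\xi^2/s^2$.*

*(iii) $|\mu-\phi(w^\top w_*)|\le s\sqrt\mu\,\|w-w_*\|$.*

**Lemma 2.** *Suppose that $\kappa^2\ell\le ns^2$. With probability at least $1-\delta$, for both $G\in\{F_0,F\}$ and all unit vectors $u,w$,*
$$\big|\langle G(Hu),F(Hw)\rangle-\mathbb E\langle G(Hu),F(Hw)\rangle\big|\lesssim\kappa s\sqrt{n\ell},\qquad|\langle G(Hu),\epsilon\rangle|\lesssim\nu s\sqrt{n\ell}.$$

**Lemma 3.** *Let $w$ be a unit vector with $w^\top w_*\ge0$. Let $0\le a\le1$, $b>0$ and $\|z\|\le\zeta<1$. Then $U=aw+b(w_*+z)$ is nonzero, and for some $0\le\lambda\le(1+b)^{-(1-\zeta)}$,*
$$\big\|U/\|U\|-w_*\big\|^2\le\lambda\|w-w_*\|^2+(1-\lambda)\,2\zeta^2 .$$

The main result follows from these lemmas.

**Theorem 2.** *There is an absolute constant $C_0\ge1$ such that the following holds for NGNN and GGNN with $d_{out}=1$, under Assumption 1. Suppose that the initialization is admissible, that $0<\alpha\le V^{-2}\wedge\mu^{-1}$, and that*
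$$\eta:=C_0\,s(\kappa V+\nu)\sqrt{\frac\ell n}\ \le\ \frac{|v_*|}3\big(\xi\wedge\phi(c_0/2)\big).\tag{4}$$
*Put $\beta=(1+\alpha'\rho)^{-1/2}$ and $\theta=(1-\alpha\mu)^{1/2}$. Then with probability at least $1-\delta$, simultaneously for all $t\ge0$,*
$$\|w_t-w_*\|\le\beta^t\|w_0-w_*\|+\frac{3\eta}{\xi|v_*|},\tag{5}$$
$$|v_t-v_*|\le\theta^{2t}|v_0-v_*|+s\sqrt{\alpha t}\,|v_*|\,\|w_0-w_*\|(\theta\vee\beta)^{t-1}+\frac\eta\mu+\frac{3s\eta}{\xi\sqrt\mu}.\tag{6}$$

**Remark 1.** Every learning rate allowed by LZZ is allowed here. The first bound in (1) gives $\alpha V^2\le1$. The second gives $\alpha\mu\le1$, because Jensen's inequality yields $\mu\le L_\sigma^2$ under their assumptions.

**Remark 2.** Under the assumptions of LZZ we have $L=1$ and $\sigma(0)=0$. For GGNN each block of $Q$ has Frobenius norm at most one, so $\kappa,s\le1$ whatever the graph sizes. For NGNN we have $s^2\le1/d_{\min}$, and $\kappa^2$ is at most the largest column sum of $P$, hence at most $d_{\max}/d_{\min}$.

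**Remark 3.** Theorem 2 differs from the printed claim in its restriction to one filter, in its rate constants, and in the resulting sample condition and error terms. Section 5 shows why changes of these kinds are necessary. We do not claim that every new constant is optimal.

## 4 Training Dynamics

The same proof gives the counterpart of the stability theorem of LZZ.

**Theorem 3.** *On the event of Theorem 2, every iterate is well defined and satisfies*
$$w_t^\top w_*\ge c_0/2,\qquad v_tv_*\ge\rho,\qquad|v_t|\le V.\tag{7}$$

## 5 Counterexamples

### 5.1 Several Filters

**Proposition 1.** *Suppose that $W_*$ has second singular value $\tau>0$, that $W_*\mathbf 1\ne0$, and that $\mathbf 1^\top v_*\ne0$. There is an admissible initialization such that, for all data, every defined iterate satisfies*
$$\|W_t-W_*\Pi\|\ge\tau\quad\text{for every permutation matrix }\Pi .$$

When $d,d_{out}\ge2$, these hypotheses hold for almost every teacher. Since $R_n\to0$, the proposition refutes (2) for both models and every activation, even up to a relabeling of the filters.

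The failure of (2) is not confined to one initialization. Choose $\Pi$ with $W_*\Pi\ne W_*$. The teachers $(W_*,v_*)$ and $(W_*\Pi,\Pi^\top v_*)$ generate the same data, and every initialization near the one in the proof is admissible for both. No algorithm can approach both with probability greater than $1/2$.

### 5.2 One Filter

**Proposition 2.** *For $d_{out}=1$, there are instances satisfying the hypotheses of LZZ that show each of the following.*

*(a) The rate $\theta_\circ$ in (3) is false for both models.*

*(b) For NGNN, bounds on $d_{\min}$ and $\bar d$ do not give any fixed contraction factor for $v_t$ with probability tending to one.*

*(c) The error $R_n'$ cannot be independent of $\delta$ in the stated range.*

*(d) For NGNN with the printed $\Xi$, bound (2) fails at $t=1$.*

*(e) The rate $\beta_\circ$, which ignores $c_0$, is false even when $\Xi$ includes the factor $1/n$.*

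These five examples account, in order, for the presence of $\mu$, $\kappa$, $\log(1/\delta)$, $\alpha'$ and $\phi(c_0/2)$ in Theorem 2.

## 6 Conclusion

The convergence theorem of LZZ is false as printed. For one filter it holds with corrected constants, and its proof reduces to one concentration lemma and two averaging recursions. We give no positive result for several filters. Such a result would need different hypotheses and a notion of recovery that respects the symmetries of the network.

## References

- Awasthi, P.; Das, A.; and Gollapudi, S. 2021. A convergence analysis of gradient descent on graph neural networks. *NeurIPS*.
- Brutzkus, A.; and Globerson, A. 2017. Globally optimal gradient descent for a ConvNet with Gaussian inputs. *ICML*. arXiv:1702.07966.
- Bussgang, J. J. 1952. Crosscorrelation functions of amplitude-distorted Gaussian signals. MIT Research Laboratory of Electronics, Technical Report 216.
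- Cao, Y.; and Gu, Q. 2019. Tight sample complexity of learning one-hidden-layer convolutional neural networks. *NeurIPS*. arXiv:1911.05059.
- Chen, J.; Donnat, C.; Klopp, O.; and Schmidt-Hieber, J. 2026. Semi-supervised learning on graphs using graph neural networks. arXiv:2602.17115.
- Li, Q.; Zou, S.; and Zhong, W. 2021. Learning graph neural networks with approximate gradient descent. *AAAI*. arXiv:2012.03429.
- Louart, C.; Liao, Z.; and Couillet, R. 2018. A random matrix approach to neural networks. *Annals of Applied Probability* 28(2). arXiv:1702.05419.
- O'Donnell, R. 2014. *Analysis of Boolean Functions*. Cambridge University Press.
- Vershynin, R. 2018. *High-Dimensional Probability*. Cambridge University Press.
- Zhang, S.; Wang, M.; Liu, S.; Chen, P.-Y.; and Xiong, J. 2020. Fast learning of graph neural networks with guaranteed generalizability: one-hidden-layer case. *ICML*. arXiv:2006.14117.

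## Appendix A: Proofs of the Main Results

### A.1 Useful Results

We use four textbook facts. The first three are in Vershynin (2018, Theorem 5.2.2, Proposition 2.6.1 and Corollary 4.2.13). The last is in O'Donnell (2014, Section 11.2).

**(F1)** If $X$ is an $M$-Lipschitz function of a standard Gaussian vector, then $\|X-\mathbb EX\|_{\psi_2}\lesssim M$. When $X\ge0$, the center $\mathbb EX$ may be replaced by $(\mathbb EX^2)^{1/2}$, since the two differ by at most $\sqrt{\operatorname{Var}X}\lesssim M$.

**(F2)** For a fixed vector $f$, we have $\|\langle f,\epsilon\rangle\|_{\psi_2}\lesssim\nu\|f\|$.

**(F3)** The unit sphere of $\mathbb R^d$ contains a $1/N$-net with at most $(3N)^d$ points.

**(F4)** By the Hermite expansion, every Gaussian square-integrable $F$ satisfies
$$\mathbb E\langle F(g),F(cg+\sqrt{1-c^2}g')\rangle=\sum_{k\ge0}\omega_kc^k,$$
where all $\omega_k\ge0$ and $\omega_1=\|\mathbb E[F(g)g^\top]\|_F^2$.

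For $G\in\{F_0,F\}$, Jensen's inequality in each row of $B$ gives the first bound below. Comparison with $G(0)$ then gives the second:
$$\|G(x)-G(x')\|\le\|Q(x-x')\|\le\kappa\|x-x'\|,\qquad\mathbb E\|G(g)\|^2\le ns^2.\tag{8}$$

### A.2 Proofs of Lemmas and Theorems

**Proof of Lemma 1.** (i) The vector $g=Hw$ is standard Gaussian and is independent of the centered matrix $H-gw^\top$. Hence
$$\mathbb E[H^\top(BP)^\top F(g)]=w\,\mathbb E\langle BPg,F(g)\rangle=n\xi w.$$
Cauchy–Schwarz and (8) give $\xi\le s^2$. For positivity, put $x=Pg$. Conditioning on $x_i$ gives
$$n\xi=\sum_{i,k}(B^\top B)_{ik}\,\mathbb E[x_k\sigma(x_i)]=\sum_{i,k}(B^\top B)_{ik}\frac{(PP^\top)_{ik}}{(PP^\top)_{ii}}\,\mathbb E[x_i\sigma(x_i)].$$
By Assumption 1, $2\mathbb E[x_i\sigma(x_i)]=\mathbb E[x_i(\sigma(x_i)-\sigma(-x_i))]>0$. So every term is nonnegative, and some diagonal term is positive.

(ii) Fact (F4) gives monotonicity and $n\phi(c)\ge\omega_1c$. Also,
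$$n\xi=\operatorname{Tr}\big((BP)^\top\mathbb E[F(g)g^\top]\big)\le\|BP\|_F\sqrt{\omega_1}\le s\sqrt{n\omega_1}.$$

(iii) By Cauchy–Schwarz and (8),
$$n|\mu-\phi(w^\top w_*)|=\big|\mathbb E\langle F(Hw),F(Hw)-F(Hw_*)\rangle\big|\le\sqrt{n\mu}\,\|Q\|_F\|w-w_*\|,$$
and $\|Q\|_F\le s\sqrt n$. ∎

**Proof of Lemma 2.** Put
$$X_\pm=\|G(Hu)\pm F(Hw)\|,\qquad m_\pm=(\mathbb EX_\pm^2)^{1/2}.$$
By (8), $X_\pm$ is $2\kappa$-Lipschitz in $H$ for the Frobenius norm, and $m_\pm\le2s\sqrt n$.

Take the net from (F3). Apply (F1), and apply (F2) conditionally on $H$. For both choices of $G$, all net points $u,w$ and all $j\le n$, this gives
$$|X_\pm-m_\pm|\lesssim\kappa\sqrt\ell,\qquad|\langle G(Hu),\epsilon\rangle|\lesssim\nu\sqrt\ell\,\|G(Hu)\|,\qquad\|H\|_F\lesssim\sqrt{N\ell},\qquad|\epsilon_j|\lesssim\nu\sqrt\ell .$$
These are at most $8(3N)^{2d}$ inequalities. With large enough constants, each fails with probability at most $e^{-2\ell}/8$. So all of them hold with probability at least $1-\delta$.

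Moving a unit vector $u$ to its nearest net point changes $G(Hu)$ by at most $\kappa\|H\|_F/N\lesssim\kappa\sqrt{\ell/N}$. In root mean square, the change is at most $\kappa/\sqrt N$. The same holds for $F(Hw)$. Therefore $|X_\pm-m_\pm|\lesssim\kappa\sqrt\ell\le s\sqrt n$ for all unit $u,w$. It follows that
$$X_\pm\lesssim s\sqrt n,\qquad|X_\pm^2-m_\pm^2|\lesssim\kappa s\sqrt{n\ell}.$$
The first claim now follows from $4\langle G(Hu),F(Hw)\rangle=X_+^2-X_-^2$.

The second claim holds on the net because $2\|G(Hu)\|\le X_++X_-\lesssim s\sqrt n$. Leaving the net adds at most a constant times $\kappa\sqrt{\ell/N}\,\|\epsilon\|\le s\|\epsilon\|\lesssim\nu s\sqrt{n\ell}$. ∎

**Proof of Lemma 3.** Write $b(w_*+z)=b'q$ with $\|q\|=1$ and $b'\ge(1-\zeta)b$. The line spanned by $q$ passes within $\zeta$ of $w_*$, and $q^\top w_*>0$. Thus $q^\top w_*\ge\sqrt{1-\zeta^2}\ge1-\zeta^2$, and in particular $U^\top w_*>0$.

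Put $\lambda=a/(a+b')$. Since $\|U\|\le a+b'$,
$$U^\top w_*/\|U\|\ge\lambda\,w^\top w_*+(1-\lambda)(1-\zeta^2).$$
This is the claimed inequality, because $\|x-w_*\|^2=2-2x^\top w_*$ for unit $x$. Finally, $\lambda\le1/(1+(1-\zeta)b)\le(1+b)^{-(1-\zeta)}$ by the weighted AM–GM inequality
$$x^{1-\zeta}\le(1-\zeta)x+\zeta\qquad(x\ge0).\tag{9}$$
∎

**Proof of Theorems 2 and 3.** Negating $v_*$, $v_t$ and $\epsilon$ leaves $w_t$ unchanged, so assume $v_*>0$. Condition (4) and $\xi\le s^2$ imply $\kappa^2\ell\le ns^2$. We work on the event of Lemma 2 and put $\zeta=\eta/(\xi v_*)\le1/3$.

*The updates.* Lemma 1(i), applied to the coordinate vectors, gives $\alpha\Xi^{-1}=(\alpha'/\xi)I$. Moreover,
$$r_t=v_*F(Hw_*)-v_tF(Hw_t)+\epsilon,\qquad u^\top Z^\top r_t=\langle F_0(Hu),r_t\rangle.$$
Take $C_0$ at least twice the constant in Lemma 2. Whenever $|v_t|\le V$, Lemmas 1(i) and 2 then give
$$U_{t+1}=(1-\alpha'v_t^2)\,w_t+\alpha'v_tv_*\,(w_*+z_t),\qquad\|z_t\|\le\zeta,\tag{10}$$
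$$v_{t+1}=(1-\alpha\mu)\,v_t+\alpha\mu\,\frac{v_*\phi(c_t)+e_t}{\mu},\qquad|e_t|\le\eta.\tag{11}$$

*Stability.* Condition (7) holds at $t=0$. Suppose it holds at time $t$. By (4) and Lemma 1(ii), the fraction in (11) lies between $2v_*\phi(c_0/2)/(3\mu)\ge\rho/v_*$ and $4v_*/3\le V$. So $v_{t+1}$ is a weighted average of two points of $[\rho/v_*,V]$, and it lies in that interval.

Put $E_t=\|w_t-w_*\|^2=2-2c_t$. Lemma 3 applies to (10) with $b\ge\alpha'\rho$. It shows that $w_{t+1}$ is defined and that
$$E_{t+1}\le\lambda_tE_t+(1-\lambda_t)\,2\zeta^2,\qquad0\le\lambda_t\le\beta^{2(1-\zeta)}.\tag{12}$$
Both $E_t$ and $2\zeta^2$ are at most $2-c_0$, so $c_{t+1}\ge c_0/2$. This proves Theorem 3.

*Convergence of $w_t$.* Subtracting $2\zeta^2$ from both sides of (12) and iterating gives $E_t\le\beta^{2t(1-\zeta)}E_0+2\zeta^2$. By (9) and $E_0\le2$,
$$\sqrt{E_t}\le(\beta^t+\zeta)\sqrt{E_0}+\sqrt2\,\zeta\le\beta^t\sqrt{E_0}+3\zeta.$$
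This is (5).

*Convergence of $v_t$.* By (11), Lemma 1(iii) and (5),
$$|v_{t+1}-v_*|\le\theta^2|v_t-v_*|+\alpha s\sqrt\mu\,v_*\big(\beta^t\sqrt{E_0}+3\zeta\big)+\alpha\eta .$$
Iterating gives (6), because $\sum_{j\ge0}\theta^{2j}=1/(\alpha\mu)$ and, by Cauchy–Schwarz,
$$\sum_{j<t}\theta^{2j}\beta^{t-1-j}\le(\theta\vee\beta)^{t-1}\sum_{j<t}\theta^j\le(\theta\vee\beta)^{t-1}\sqrt{\frac t{\alpha\mu}}.$$
∎

## Appendix B: Proofs of the Counterexamples

**Proof of Proposition 1.** Let $W_0$ be the normalization of $W_*\mathbf 1\mathbf 1^\top$, and let $v_0=(\mathbf 1^\top v_*)\mathbf 1$. Then $\operatorname{Tr}(W_*^\top W_0)$ is a positive multiple of $\|W_*\mathbf 1\|^2$, and $v_*^\top v_0=(\mathbf 1^\top v_*)^2$. Both are positive, and neither changes when the teacher's filters are permuted.

If the columns of $W_t$ are equal and the entries of $v_t$ are equal, the updates preserve both properties. Hence every $W_t$ has rank one. Its distance from $W_*\Pi$ is therefore at least $\tau$, in both the spectral and Frobenius norms. ∎

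**Proof of Proposition 2.** Take standard Gaussian noise and $L_\sigma=1$. Fix a small $\alpha$ and let $n\to\infty$. If $w_0=w_*$ and $f=F(Hw_*)$, then
$$v_1-v_*=\big(1-\alpha\|f\|^2/n\big)(v_0-v_*)+\alpha\langle f,\epsilon\rangle/n.\tag{13}$$

(a) Use ReLU on disjoint triangles, with $w_0=w_*$, $v_*=1$ and $v_0=2$. Each preactivation has variance $1/3$, so $\|f\|^2/n\to1/6$. Thus $v_1-v_*\to1-\alpha/6$ in probability. Bound (3) would make this limit at most $\theta_\circ=1-\alpha/4+O(\alpha^2)$, which is false for small $\alpha$.

(b) Use the same activation and weights on a star, where $d_{\min}=2$ and $\bar d<3$. Let $h$ be the entry of $Hw_*$ at the center, and let $h'$ be an independent standard Gaussian. Then
$$\|f\|^2/n\to\mathbb E\big[\sigma((h+h')/2)^2\,\big|\,h\big].$$
This limit tends to zero as $h\to-\infty$. By (13), for every $q<1$, the probability that $|v_1-v_*|>q|v_0-v_*|$ stays bounded away from zero.

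(c) Use the identity activation on isolated nodes, and start at the teacher. Conditionally on $f$, the right side of (13) is centered Gaussian with variance $\alpha^2\|f\|^2/n^2$. This variance is at least $\alpha^2/(2n)$ with probability tending to one. So $|v_1-v_*|$ exceeds any fixed multiple of $\sqrt{\log n/n}$ with probability at least $n^{-O(1)}$. This is larger than the permitted value $\delta=2\exp(-\frac23\sqrt{n\log n})$.

(d) Use the identity activation on isolated nodes, with any admissible start such that $w_0\ne w_*$. The vector $Z^\top r_0/n$ converges, while the printed $\Xi$ equals $nI$. Hence $w_1\to w_0$ in probability. This contradicts (2), since $\beta_\circ<1$ is fixed.

(e) Use GGNN with one-node graphs, the identity activation and $d=2$. Fix a large integer $T$ and put $p=1/(\alpha T)$. Take $v_0=v_*=\sqrt p$ and $c_0=p$, so that $\rho_\circ=p/5$.

Since $H^\top H/n\to I$ and $H^\top\epsilon/n\to0$, the first $T$ iterates converge in probability to those of (10) and (11) with $z_t=0$, $e_t=0$, $\mu=1$ and $\phi(c)=c$. In this limit, $c_t$ and $x_t=v_t/v_*$ lie in $[0,1]$, and $\|U_{t+1}\|\ge1-\alpha v_t^2\ge1/2$. Therefore
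$$x_{t+1}=(1-\alpha)x_t+\alpha c_t,\qquad c_{t+1}\le c_t+2\alpha p\,x_t .$$
The quantity $c_t+2px_t$ starts at $3p$ and grows by a factor of at most $1+2/T$ per step. So $c_T\le3e^2p$, which tends to zero as $T\to\infty$. But (2) would give
$$1-c_T\le\Big(1+\frac1{5T}\Big)^{-T}\to e^{-1/5}<1.$$
These two bounds are incompatible for large $T$. ∎
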